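# REFERENCE-FREE SPARSE PHASE RETRIEVAL WITH AN ORDER-OPTIMAL NUMBER OF MASKS: A LINKED FOURIER SAMPLING APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of an approximately $s$-sparse vector in $\mathbb C^N$ from a few noisy intensities of its masked Fourier transforms. Qiao and Pal proved stable recovery from $O(s\log N)$ Fourier-like intensities. Their sampler needs a reference computed from the whole signal, or equivalently a new mask at each frequency, and their error bound grows with $N$. We show that $O(\log N)$ masks and $O(s\log N)$ intensities suffice without any reference. A polynomial-time algorithm recovers any given signal, up to a global phase, with $\ell_2$ error at most a constant times the best $s$-term $\ell_2$ error plus the optimal noise term. We also prove that dimension-free stability is impossible with $o(\log N)$ masks or with $o(s\log(N/s))$ intensities.

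***Index Terms***— Sparse Phase Retrieval, Coded Diffraction, Polarization, Zig-Zag Product, $\ell_1$ minimization.

## 1. INTRODUCTION

In diffraction imaging, an object is multiplied by a known mask and a detector records the intensity of its Fourier transform at some frequencies. Such an experiment has two costs: the number of masks and the number of recorded intensities. For a sparse object one would like both to be small, while keeping the reconstruction efficient and stable.

Each cost is well understood separately. Two-stage designs recover $s$-sparse vectors stably from $O(s\log(N/s))$ intensities [2, 3], and approximately sparse vectors are treated in [4, 5]. These designs have no masked Fourier structure, so each intensity takes its own mask. In the other direction, work on coded diffraction [6, 7, 8] has reached $O(\log N)$ masks, recently also for PhaseLift and its stability [9, 10]. These results record all $N$ frequencies of every mask.

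Less is known when both costs are constrained. Yapar, Pohl and Boche [11] use four masks and $O(s\log N)$ intensities, but require a prescribed entry of the signal to be nonzero and prove no error bound. The Fourier version of PhaseCode [12] is analyzed for random supports and exact data. Bodmann and Abouserie [13] combine modulations with Prony's method, also for exact data. The Randomized Partial Nested Fourier Sampler (R-PNFS) of Qiao and Pal [1] handles any given sparse signal under bounded noise, but relies on a synthetic reference.

This paper removes the reference. We keep the measurement count, failure probability and noise model of [1, Theorem 1]. For a fixed failure probability we use $O(\log N)$ masks, and we obtain

$$\operatorname{dist}(x^\#,x)\lesssim\sigma_s(x)+\min\{\eta/\|x\|_2,\sqrt\eta\}$$

for an arbitrary $x\in\mathbb C^N$ and every noise level $\eta$. Here $\sigma_s(x)$ is the best $s$-term $\ell_2$ error. The number of masks is optimal in order, and so is the number of intensities when $s\le N^{0.99}$. To our knowledge, no earlier efficient method had dimension-free stability for arbitrary sparse signals even with $\mathrm{polylog}\,N$ masks and $s\,\mathrm{polylog}\,N$ intensities.

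The method has two parts. The first finds a rough estimate. It uses polarization along an expander [14, 8], the zig-zag product [15], and hashing by a random progression as in sparse Fourier transforms [16]. The second turns intensities into homogeneous *linear* equations, as in the cross-relation method for blind channel identification [17] (see also [18]), and normalizes them with the rough estimate. Our analysis of these equations adapts the entropic descent of Burstein, Iosevich and Krause [19].

## 2. PROBLEM SETTING AND REVIEW OF MASKED FOURIER SAMPLERS

### 2.1. Problem Setting

Let $N\ge2$, $1\le s\le N$ and $e(\theta)=\exp(2\pi\mathrm i\theta)$. A *mask* is a vector $d\in\mathbb C^N$ with $\|d\|_\infty\le1$. Its field at frequency $\omega$ is

$$\mathcal F_dx(\omega)=\sum_{j=1}^Nd(j)\,x_j\,e(-j\omega).$$

A *sampler* is a list of $M$ pairs $(d,\omega)$, chosen without knowledge of $x$, in which $L$ distinct masks occur. Each pair produces

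$$y=|\mathcal F_dx(\omega)|^2+n,\qquad |n|\le\eta. \tag{1}$$

The bound $\eta>0$ is known. The noise is otherwise arbitrary and may depend on the signal and the sampler.

We write $\operatorname{dist}(x,x')=\min_\phi\|x-e^{\mathrm i\phi}x'\|_2$. The set $S$ indexes $s$ largest entries of $x$, and $\sigma_s(x)=\|x-x_S\|_2$. Unmarked norms are Euclidean or operator norms. A *sign mask* has independent uniform $\pm1$ entries.

### 2.2. Limitations of reference based samplers

The R-PNFS appends the entry $x_{N+1}=v^Hx$, with $v$ random, and subtracts Fourier intensities taken with and without it. For an $s$-sparse signal and $O(s\log N\log(1/\varepsilon))$ intensities, [1, Theorem 1] gives, with probability $1-\varepsilon$, an $\ell_1$ error bound whose first term has order

$$\sqrt{sN}\,\eta/|x_{N+1}|,\qquad\text{provided that } |x_{N+1}|^2\gtrsim\sqrt s\,\eta. \tag{2}$$

We read this bound with unimodular Fourier entries, the scaling in which the estimate it invokes is stated in [20].

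In terms of (1), the vectors carrying the reference have entries proportional to $z^j+v_jz^{2N}$, where $z=e(\omega)$. For generic $v$ their moduli change with $\omega$, so each sampled frequency needs its own mask. Using a fixed entry of $x$ as the reference [11] avoids this, but most entries of a sparse vector are zero.

### 2.3. Links between fields

**Definition 1. (Link)** *Given $(d,\omega)$ and $(d',\omega')$, put $d''(j)=d'(j)e(-j(\omega'-\omega))$. Their link consists of the four intensities at frequency $\omega$ with masks $(d+\mathrm i^kd'')/2$, $k=0,1,2,3$.*

By the polarization identity $p\bar q=\sum_{k=0}^3\mathrm i^k|(p+\mathrm i^kq)/2|^2$, a link determines $\mathcal F_dx(\omega)\overline{\mathcal F_{d'}x(\omega')}$ with error at most $4\eta$. Its masks depend only on $(d,d',\omega'-\omega)$. We therefore want an expander of bounded degree in which few such triples occur. Let $J_n$ be the $n\times n$ matrix with all entries $1/n$.

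**Lemma 1.** *For each $\gamma\in(0,1)$ there are $D$ and $C_\gamma$ with the following property. If $R\ge C_\gamma\log(2B)$, there is a doubly stochastic matrix $G$, indexed by $V=\{1,\dots,R\}\times\{0,\dots,B-1\}$, such that:*

- *$\|G-J_{RB}\|\le3\gamma^2$;*
- *each row has at most $D^2$ nonzero entries;*
- *the nonzero entries $G_{(t,k),(t',k')}$ involve at most $2D^2R$ distinct triples $(t,t',k'-k)$.*

*Proof.* This is a zig-zag product [15]. A fixed power of the lazy walk on a bounded-degree expander gives a symmetric stochastic $R\times R$ matrix $Q$ with at most $D$ nonzeros per row and $\|Q-J_R\|\le\gamma^2$. By Hoeffding's inequality, there are $h_1,\dots,h_R\in\{0,\dots,B-1\}$ with $|R^{-1}\sum_te(h_tk/B)|\le\gamma^2$ for all $0<k<B$.

Let $H$ be the permutation matrix joining $(t,k)$ to $(t,k+h_t\bmod B)$, and set $G=(Q\otimes I)H(Q\otimes I)$. Replacing both copies of $Q$ by $J_R$ changes $G$ by at most $2\gamma^2$ in norm. The result is the tensor product of $J_R$ with the average of the $R$ cyclic shifts, and that average is within $\gamma^2$ of $J_B$.

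A nonzero entry of $G$ requires a path $t,t'',t'$ in $Q$ with $k'-k\in\{h_{t''},h_{t''}-B\}$. This gives both counts. □

## 3. SPARSE PHASE RETRIEVAL USING LINKED MASKS

Fix the numerical constants

$$K=120,\qquad\beta=(100K^2)^{-2},\qquad\delta=\beta/5,\qquad\theta=3K\sqrt\beta .$$

Next fix a sufficiently large integer $r$ and a sufficiently small $\gamma\le1/16$. Finally set

$$B=\lceil3s/\gamma\rceil,\qquad R=\lceil C_0\log N\rceil,\qquad m=\lceil C_0s\log N\rceil,$$

where $C_0$ is large in terms of the preceding constants. Let $P$ be the smallest prime with $P\ge\max\{N,B\}$. All frequencies lie on the DFT grid $\Omega=P^{-1}\mathbb Z/\mathbb Z$.

**Definition 2. (Linked Masked Fourier Sampler, LMFS)** *All random choices below are independent.*

*Part I. Draw sign masks $d_1,\dots,d_R$ and a uniform $\alpha\in\Omega$. Associate the pair $(d_t,k\alpha)$ with the vertex $(t,k)\in V$. Link each vertex to itself, and link $a$ to $b$ whenever $G_{ab}\ne0$.*

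*Part II. Draw $R$ groups of sign masks $d_{t,1},\dots,d_{t,r}$. For $i=1,\dots,m$, draw a uniform group $t_i$ and a uniform $\omega_i\in\Omega$. Link every ordered pair of masks in that group, including equal ones, at frequency $\omega_i$.*

By Lemma 1,

$$L\le4(2D^2+1+r^2)R=O(\log N),\qquad M\le4(D^2+1)RB+4r^2m=O(s\log N).$$

Let $u\in\mathbb C^V$ collect the fields of Part I, so $u_{t,k}=\mathcal F_{d_t}x(k\alpha)$. For Part II, define $F_i\in\mathbb C^{r\times N}$ by

$$F_iz=r^{-1/2}\big(\mathcal F_{d_{t_i,1}}z(\omega_i),\dots,\mathcal F_{d_{t_i,r}}z(\omega_i)\big)^T .$$

For any family of $m$ blocks, dropping the index denotes their vertical stack divided by $\sqrt m$. Thus $\|Fz\|^2=m^{-1}\sum_i\|F_iz\|^2$.

The links of Part II give matrices $U_i$ whose entries are within $4\eta/r$ of those of $(F_ix)(F_ix)^H$. Put $\tau_i=\operatorname{Re}\operatorname{tr}U_i$ and $\nu=m^{-1}\sum_i\tau_i$. Then

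$$\|U_i-(F_ix)(F_ix)^H\|\le4\eta,\qquad\big|\tau_i-\|F_ix\|^2\big|\le4\eta,\qquad\big|\nu-\|Fx\|^2\big|\le4\eta. \tag{3}$$

### 3.1. A Reference-Free Algorithm for the LMFS

Divide the circle into $B$ equal arcs. The indices $j$ for which $j\alpha$ falls in a given arc form a *bucket*.

1. **Synchronize Part I.** Discard each vertex whose self-link estimate has real part above $\nu/\gamma$. For retained vertices $a,b$, let $W_{ab}$ be $G_{ab}$ times the estimate of $u_a\bar u_b$. Set the other entries of $W$ to zero. Let $\hat u$ be a top left singular vector of $W$, scaled so that $\|\hat u\|^2=RB$.

2. **Form a rough estimate.** Compute $\tilde x=\Psi\hat u$, where
$$(\Psi w)_j=\frac1{RB}\sum_{t,k}d_t(j)\,e(jk\alpha)\,w_{t,k}.$$
Keep one largest entry of $\tilde x$ in each bucket, and normalize the result to a unit vector $x^0$.

3. **Linearize Part II.** Define
$$\hat A_i=\frac{\tau_iI-U_i}{\max\{\nu,\tau_i\}}\,F_i,\qquad\Phi z=\Big(\hat Az,\ \frac\eta\nu Fz,\ (x^0)^Hz\Big),\qquad\mathbf e=(0,0,1).$$
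Without noise $\hat Ax=0$, so a multiple of $x$ approximately solves $\Phi z=\mathbf e$.

4. **Refine.** Start with $p=0$ and $\rho=2$. While $\rho>\eta/\nu$, perform the following round.

   (a) Solve
   $$\min_z\|z\|_1\quad\text{subject to}\quad\|\Phi z-\mathbf e\|\le\beta\rho,\quad\|z-p\|\le\rho. \tag{P1}$$
   Let $T$ index $\min\{2s,N\}$ largest entries of the solution.

   (b) Let $\Phi_T$ be the corresponding column submatrix. Let $\Lambda$ be the orthogonal projector onto the span of the eigenvectors of $\Phi_T^H\Phi_T$ with eigenvalue at most $\beta$. Find a diagonal matrix $\Delta$ with
   $$0\preceq\Delta\preceq I,\qquad\|\Delta\Lambda\|\le\theta,\qquad\|(I-\Delta)p_T\|\le\rho. \tag{P2}$$

   (c) Set $p^+=(I-\Lambda)\Phi_T^\dagger\mathbf e+\Lambda\Delta p_T$, extended by zero outside $T$. If either program is infeasible, or if $\|p^+-p\|>2\rho$, leave the loop. Otherwise replace $(p,\rho)$ by $(p^+,\rho/2)$.

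   Let $z^\#$ be the final value of $p$.

5. **Restore the scale.** Let $\mathcal I=\{i:\tau_i\ge\nu/3\}$, and set
$$\|z\|_*=\frac1m\sum_{i\in\mathcal I}\|F_iz\|,\qquad\mu=\frac1m\sum_{i\in\mathcal I}\sqrt{\tau_i},\qquad x^\#=\frac{\mu\,z^\#}{\|z^\#\|_*}.$$

If $\nu\le0$, if a division by zero occurs, or if $\|x^\#\|^2>8\nu$, the algorithm returns $0$ instead.

### 3.2. Stability of Noisy Phase Retrieval with the LMFS

In Lemmas 2 and 3, $x$ is a fixed unit vector and $\sigma=\sigma_s(x)$. The letter $C$ denotes numerical constants that are independent of the design constants. The letter $C'$ may depend on the design constants, but not on $N$, $s$, $x$ or $\eta$.

The noiseless counterpart of $\hat A_i$ is

$$A_i=\Pi_iF_i,\qquad\Pi_i=\frac{\|F_ix\|^2I-(F_ix)(F_ix)^H}{\max\{1,\|F_ix\|^2\}}.$$

Note that $0\preceq\Pi_i\preceq I$ and $Ax=0$. Given the masks, the pairs $(F_i,A_i)$ are i.i.d. and $\mathbb EF_i^HF_i=I$. Put $\Sigma=\mathbb E[A_1^HA_1\mid\text{masks}]$, so that $\Sigma\preceq I$.

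**Lemma 2.** *With probability at least $0.95$, all of the following hold:*

*(a) $\big|\|Fx\|^2-1\big|\le1/4$;*

*(b) $\|F_ix\|^2\ge3/4$ for at least half of the indices $i$;*

*(c) $\|F(x-x_S)\|\le10\sigma$;*

*(d) $m^{-1}\sum_i\|F_iv\|\le C'\|v\|$ for every $3s$-sparse $v$;*

*(e) $\|\Sigma-(I-xx^H)\|\le\delta$.*

*Proof.* We show that each statement fails with probability at most $0.01$. For a sign mask, $\mathbb E|\mathcal F_dz(\omega)|^4\le3\|z\|^4$. Averaging over the $r$ masks of a group gives, for unit vectors $z,z'$,

$$\mathbb E\,\big|\langle F_iz,F_iz'\rangle-\langle z,z'\rangle\big|^2\le3/r. \tag{4}$$

By the Chebyshev and Markov inequalities, (a) and (b) fail with probability at most $48/r$ and $96/r$. Statement (c) follows from Markov's inequality.

For (d), condition on the masks and bound $\|F_iv\|$ by the sum of the absolute values of its $2r$ real coordinates. Each coordinate is a real linear form with coefficients in $[-1,1]$ and second moment at most $\|v\|^2$. By symmetrization and the contraction principle [20, Ch. 8], the expected supremum of its empirical absolute mean over $3s$-sparse unit vectors is at most $1+C\sqrt{s\log N/m}$. Markov's inequality gives (d).

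For (e), write $\Sigma=R^{-1}\sum_t\Sigma_t$, where $\Sigma_t$ is the average of $A_1^HA_1$ over the frequency when group $t$ is used. The $\Sigma_t$ are i.i.d., with $0\preceq\Sigma_t\preceq I$ and $\Sigma_tx=0$. For a unit vector $z\perp x$, and when $F_1x\ne0$,

$$\|A_1z\|^2=\min\{1,\|F_1x\|^2\}^2\Big(\|F_1z\|^2-\frac{|\langle F_1z,F_1x\rangle|^2}{\|F_1x\|^2}\Big).$$

By (4), with probability at least $1-9r^{-1/3}$, the three inner products here are within $r^{-1/3}$ of their means. Hence $\mathbb E\|A_1z\|^2\ge1-Cr^{-1/3}\ge1-\delta/2$.

We now use the matrix Chernoff bound [21]. For independent $0\preceq X_t\preceq I$ in dimension $n$, with $\lambda=\lambda_{\min}(\sum_t\mathbb EX_t)$, it states that

$$\Pr\Big\{\lambda_{\min}\Big(\sum_tX_t\Big)\le(1-\xi)\lambda\Big\}\le n\,e^{-\xi^2\lambda/2}\qquad(0<\xi<1).$$

Applying it on $x^\perp$ with $\xi=\delta/2$ proves (e), since $R\ge C_0\log N$. □

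**Lemma 3.** *There is an event of probability at least $0.96$, determined by $x$ and the random choices of Part I, on which the following holds. If $\sigma,\eta\le\gamma$ and $\nu\in[1/2,3/2]$, then $\operatorname{dist}(x^0,x)\le\delta$.*

*Proof.* Define the norm $\|z\|_{\rm b}^2=\sum_{\text{buckets }\mathcal B}\max_{j\in\mathcal B}|z_j|^2$. We need a form of the large sieve. For $q(\omega)=\sum_{k=0}^{B-1}c_ke(k\omega)$ and an arc $I$ of length $1/B$, we have $\sup_I|q|^2\le B\int_I|q|^2+2\int_I|qq'|$. Summing over the arcs gives

$$\sum_I\sup_I|q|^2\le14B\|c\|^2,\qquad\text{and hence}\qquad\|\Psi w\|_{\rm b}^2\le\frac{14}{RB}\|w\|^2. \tag{5}$$

*The event.* We claim that each of the following holds with probability at least $0.99$:

$$\sum_{a\in V}|u_a|^4\le300RB,\qquad\Big|\frac{\|u\|^2}{RB}-1\Big|\le\gamma, \tag{6}$$

$$\|\Psi u-x\|_{\rm b}^2\le14\gamma,\qquad\|x\|_{\rm b}^2\ge1-\sigma^2-100\gamma. \tag{7}$$

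The first is Markov's inequality. The second is Chebyshev's inequality: given $\alpha$, the $R$ masks are independent, so $\|u\|^2/(RB)$ has mean $1$ and variance at most $3/R$.

For the third, put $\varphi(\omega)=B^{-1}\sum_{k<B}e(k\omega)$. Then

$$(\Psi u-x)_j=\frac1R\sum_t\sum_{l\ne j}d_t(j)d_t(l)\,\varphi((j-l)\alpha)\,x_l .$$

For fixed $j$, the products $d_t(j)d_t(l)$ are independent signs. Hoeffding's inequality and a union bound give

$$|(\Psi u-x)_j|^2\le\gamma\sum_l|\varphi((j-l)\alpha)|^2|x_l|^2\quad\text{for all }j.$$

Applying the first part of (5) to each translate of $\varphi$ proves the third claim.

For the fourth, note that $(j-l)\alpha$ is uniform on $\Omega$ when $j\ne l$. Two indices therefore share a bucket with probability at most $2/B+1/P\le3/B$. The expected energy of the entries of $x_S$ that share a bucket with another index of $S$ is at most $3s/B\le\gamma$. Markov's inequality finishes the claim.

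*Step 1.* Let $u'$ be $u$ with the discarded vertices set to zero. Retained vertices have $|u_a|^2\le2/\gamma$, and discarded vertices have $|u_a|^2\ge1/(4\gamma)$. By (6), $\|u-u'\|^2\le1200\gamma RB$.

We have $W=\operatorname{diag}(u')\,G\operatorname{diag}(u')^H+E$ with $|E_{ab}|\le4\eta G_{ab}$, so $\|E\|\le4\eta$. Lemma 1 gives

$$\big\|W-u'u'^H/(RB)\big\|\le6\gamma+4\eta .$$

With $u^\circ=u/\|u\|$, it follows that $\xi:=\|W-u^\circ(u^\circ)^H\|\le C\gamma^{1/2}$. A unit top left singular vector $w$ of $W$ satisfies

$$1-\xi\le\|W^Hw\|\le|\langle w,u^\circ\rangle|+\xi .$$

After a change of global phase, which only changes the phase of $x^0$, we obtain $\|\hat u-u\|\le C\gamma^{1/4}\sqrt{RB}$.

*Step 2.* By (5) and (7), $\|\tilde x-x\|_{\rm b}\le C\gamma^{1/4}$. Let $Z$ be the set of selected indices. Then $\|\tilde x_Z\|=\|\tilde x\|_{\rm b}$ and $\|(\tilde x-x)_Z\|\le\|\tilde x-x\|_{\rm b}$. Consequently,

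$$\|x_Z\|\ge\|x\|_{\rm b}-2\|\tilde x-x\|_{\rm b}\ge1-C\gamma^{1/4}.$$

Since $\|x-x_Z\|^2=1-\|x_Z\|^2$, we get $\|\tilde x_Z-x\|\le C\gamma^{1/8}$. Normalization at most doubles this error, and the lemma follows for small $\gamma$. □

The restricted isometry bound of [19] would cost an extra factor $\log s$. We avoid it by fixing the support of one of the two vectors, in the spirit of the weak RIP of [22]. The proof uses the multiscale records and single entropy budget of [19], together with a Euclidean descent on the fixed support.

**Lemma 4.** *Let $X_1,\dots,X_m\in\mathbb C^{r\times N}$ be i.i.d., with entries of modulus at most $1$ and $\Xi=\mathbb EX_1^HX_1\preceq I$. Fix a set $S$ of size $s$, and put*

$$[v]=\max\{\|v\|,\ \|v\|_1/\sqrt s,\ \|Xv\|\}.$$

*If $m\ge C(r,\delta)\,s\log N$, then with probability at least $0.99$,*

$$|\langle(X^HX-\Xi)v,w\rangle|\le\delta[v][w]$$

*for all $v\in\mathbb C^N$ and all $w$ supported on $S$.*

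*Proof. Symmetrization.* By scaling and rotating $v$ and $w$, it suffices to bound the real part when $[v],[w]\le1$. Suppose such a pair violates the bound, and let $X'$ be an independent copy of $X$. The variance of $\operatorname{Re}\langle X'v,X'w\rangle$ is at most $rs/m$. Thus, with probability at least $1/2$, this quantity is within $\delta/2$ of its mean and $\|X'v\|^2+\|X'w\|^2\le8$.

The failure probability is therefore at most twice the probability that some *admissible* pair satisfies

$$|\operatorname{Re}\langle Xv,Xw\rangle-\operatorname{Re}\langle X'v,X'w\rangle|>\delta/2. \tag{8}$$

Here admissible means that $\|v\|_1\le\sqrt s$, that $w$ is supported on $S$ with $\|w\|\le1$, and that $\|Xv\|^2+\|Xw\|^2+\|X'v\|^2+\|X'w\|^2\le10$.

Condition on the $2m$ blocks, and swap corresponding blocks of $X$ and $X'$ independently with probability $1/2$. Swaps do not affect admissibility. Identify $\mathbb C^N$ with $\mathbb R^{2N}$. The blocks then have $n=4rm$ real rows $a_i\in[-1,1]^{2N}$. Put $f_i=\langle a_i,v\rangle$ and $g_i=\langle a_i,w\rangle$, so that $\sum_i(f_i^2+g_i^2)\le10m$.

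The left side of (8) is $m^{-1}|\sum_i\chi_if_ig_i|$, where each swap controls $4r$ of the signs $\chi_i$. By Hoeffding's inequality, for fixed $\xi\in\mathbb R^n$ and $h>0$,

$$\Pr\{|\langle\chi,\xi\rangle|>\sqrt{8rh}\,\|\xi\|\}\le2e^{-h}. \tag{9}$$

*Encoding an admissible pair.* Let $b=\sqrt{2s}$, $\lambda_\ell=2^{-\ell}b$ and $0<\kappa\le1/4$. We have $|g_i|\le\|(a_i)_S\|\le b$. The real $\ell_1$ norm of $v$ is at most $b$, so $f_i=\langle\pi,c_i\rangle$, where $c_i=b(a_i,-a_i)$ and $\pi$ is a probability vector on $4N$ points.

Start with $\tilde w=0$ and the uniform distribution $\tilde\pi$. For $\ell=1,2,\dots$, do the following, without resetting $\tilde w$ or $\tilde\pi$.

(i) While some $i$ has $|g_i-\langle a_i,\tilde w\rangle|>\kappa\lambda_\ell$, add $\pm\kappa\lambda_\ell(a_i)_S/b^2$ to $\tilde w$, using the sign of the discrepancy, and record $(i,\pm)$. Then record "stop". Put $\tilde g_i=\langle a_i,\tilde w\rangle$. Let $I_\ell$ consist of the indices outside $I_1,\dots,I_{\ell-1}$ with $|\tilde g_i|\ge\lambda_\ell$.

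(ii) Visit the indices $i\in I_\ell$ in increasing order, computing $\tilde f_i=\langle\tilde\pi,c_i\rangle$. If $|f_i-\tilde f_i|\le\kappa\lambda_\ell$, record $0$ and put $\xi_i^\ell=\tilde f_i\tilde g_i$. Otherwise record the sign $\pm$ of $f_i-\tilde f_i$, multiply $\tilde\pi$ entrywise by $\exp(\pm\kappa\lambda_\ell c_i/b^2)$, and renormalize.

All other entries of $\xi^\ell$ are zero. The record up to the end of level $\ell$ determines $\xi^\ell$.

Let $k_\ell$ and $j_\ell$ count the updates in (i) and (ii). An update in (i) decreases $\|w-\tilde w\|^2$ by at least $\kappa^2\lambda_\ell^2/b^2$. By Hoeffding's lemma, an update in (ii) with $t=\pm\kappa\lambda_\ell/b^2$ decreases the relative entropy $\mathrm{KL}(\pi\|\tilde\pi)$ by

$$tf_i-\log\langle\tilde\pi,e^{tc_i}\rangle\ge t(f_i-\tilde f_i)-\frac{t^2b^2}2\ge\frac{\kappa^2\lambda_\ell^2}{2b^2}.$$

The two potentials start at no more than $1$ and $\log4N$. Hence

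$$\sum_\ell k_\ell\lambda_\ell^2\le\frac{b^2}{\kappa^2},\qquad\sum_\ell j_\ell\lambda_\ell^2\le\frac{2b^2\log4N}{\kappa^2}. \tag{10}$$

Every $i$ with $g_i\ne0$ lies in some $I_\ell$. On $I_\ell$ we have $\frac34\lambda_\ell\le|g_i|\le3\lambda_\ell$ and $|\tilde g_i|\le3\lambda_\ell$. The upper bounds hold because $i$ was not selected at level $\ell-1$, or because $|g_i|\le b$ when $\ell=1$. With $E_\ell=\sum_{i\in I_\ell}(f_i^2+g_i^2)$, it follows that

$$\|\xi^\ell\|^2\le C\lambda_\ell^2E_\ell . \tag{11}$$

At an index recorded as $0$, we have $|f_ig_i-\xi_i^\ell|\le C\kappa(f_i^2+g_i^2)$. For the other indices we use Cauchy–Schwarz and (10). Together these give

$$\sum_i\Big|f_ig_i-\sum_\ell\xi_i^\ell\Big|\le C\kappa m+C\kappa^{-1}\sqrt{ms\log N}. \tag{12}$$

*Union bound.* In (i), give each symbol $(i,\pm)$ weight $1/(4n)$ and give "stop" weight $1/2$. In (ii), give $0$ weight $1-\kappa^2$ and each sign weight $\kappa^2/2$. A partial record determines which alphabet comes next, and the weights in each alphabet sum to one. Let $e^{-\Gamma_\ell}$ be the product of the weights in a record through level $\ell$. These products sum to at most one over all such records.

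Apply (9) with $h=\Gamma_\ell+\ell+6$. With probability at least $0.995$, every level and every record satisfy

$$|\langle\chi,\xi^\ell\rangle|\le\sqrt{8r(\Gamma_\ell+\ell+6)}\,\|\xi^\ell\|. \tag{13}$$

With $\Gamma_0=0$, we have

$$\Gamma_\ell-\Gamma_{\ell-1}\le k_\ell\log4n+1+j_\ell\log(2/\kappa^2)+2\kappa^2|I_\ell|.$$

Also $\sum_\ell\lambda_\ell^2\Gamma_\ell=\frac43\sum_\ell\lambda_\ell^2(\Gamma_\ell-\Gamma_{\ell-1})$ and $\sum_\ell\lambda_\ell^2|I_\ell|\le20m$. Thus (10) yields

$$\sum_\ell\lambda_\ell^2(\Gamma_\ell+\ell+6)\le C\kappa^2m+C\kappa^{-3}s\log(nN).$$

Sum (13) over $\ell$, using (11), Cauchy–Schwarz and $\sum_\ell E_\ell\le10m$. Adding (12) gives, for every admissible pair,

$$\frac1m\Big|\sum_i\chi_if_ig_i\Big|\le C\sqrt r\left(\kappa+\sqrt{\frac{s\log(4rmN)}{\kappa^3m}}\right).$$

Choose $\kappa$ to be a small multiple of $\delta/\sqrt r$. Since $s\le N$, the right side is at most $\delta/2$ once $m\ge C(r,\delta)s\log N$. So the event (8) has probability at most $0.005$. □

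The next lemma is deterministic. It allows $\Phi_T$ to be ill conditioned, because (P2) recovers the components that least squares cannot.

**Lemma 5.** *Suppose that, for all $v\in\mathbb C^N$,*

$$\|v_S\|\le K\|\Phi v\|+\beta\max\{\|v\|,\|v\|_1/\sqrt s\},\qquad\|\Phi v_S\|\le K\|v_S\|. \tag{14}$$

*Let $z^\star$ be supported on $S$ with $\|z^\star\|\le2$, and put $\zeta=\|\Phi z^\star-\mathbf e\|$. Then $z^\#$ is $2s$-sparse and $\|z^\#-z^\star\|\le5\zeta/\beta+\eta/\nu$.*

*Proof.* Consider a round in which $\|p-z^\star\|\le\rho$ and $\zeta\le\beta\rho$. Then $z^\star$ is feasible for (P1). Let $z$ be the solution and $v=z-z^\star$. We have

$$\|\Phi v\|\le2\beta\rho,\qquad\|v\|\le2\rho,\qquad\|v_{S^c}\|_1\le\|v_S\|_1 .$$

So $\|v\|_1\le4\sqrt s\,\rho$, and (14) gives $\|v_S\|\le6K\beta\rho$.

If $T^c$ is nonempty, then $|T\setminus S|\ge s$. Every entry of $z$ outside $T$ then has modulus at most $\|z_{S^c}\|_1/s\le\|v_S\|/\sqrt s$. Therefore

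$$\|z^\star_{T^c}\|\le2\|v_S\|\le12K\beta\rho,\qquad\|\Phi_Tz_T^\star-\mathbf e\|\le13K^2\beta\rho .$$

Since $\|(I-\Lambda)\Phi_T^\dagger\|\le\beta^{-1/2}$, we obtain

$$\|(I-\Lambda)(\Phi_T^\dagger\mathbf e-z_T^\star)\|\le13K^2\sqrt\beta\,\rho .$$

Let $I_S$ be the coordinate projector onto $S\cap T$. Applying (14) on the range of $\Lambda$ gives $\|I_S\Lambda\|\le K\sqrt\beta+\sqrt2\beta\le\theta$. Hence $\Delta=I_S$ is feasible for (P2).

For any feasible $\Delta$, the vector $(I-\Delta)z_T^\star$ is supported on $S$ and has norm at most $2\rho$. Thus

$$\|\Lambda z_T^\star-\Lambda\Delta p_T\|\le\|\Lambda\Delta(z^\star-p)_T\|+\|\Lambda(I-\Delta)z_T^\star\|\le3\theta\rho .$$

Adding the three errors gives $\|p^+-z^\star\|\le34K^2\sqrt\beta\,\rho\le\rho/2$. In particular, the round is accepted.

The bound $\|p-z^\star\|\le\rho$ holds initially. It therefore persists until either $\rho\le\eta/\nu$ or, for the first time, $\rho<\zeta/\beta$. In the second case, all later rounds together move $p$ by at most $4\rho$. Every iterate is $2s$-sparse by construction. □

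For failure probability $\varepsilon$, we take $\lceil C\log(1/\varepsilon)\rceil$ independent copies of the LMFS and run the algorithm on each. Around each estimate, consider the smallest dist-ball containing more than half of the estimates. We return an estimate whose ball has the least radius.

**Theorem 1.** *There is an absolute constant $C_\star$ such that the following holds for all $N\ge2$, $1\le s\le N$ and $0<\varepsilon\le1/2$. The sampler just described uses*

$$L\le C_\star\log N\log(1/\varepsilon)\ \text{ masks},\qquad M\le C_\star s\log N\log(1/\varepsilon)\ \text{ intensities}.$$

*For each $x\in\mathbb C^N$, with probability at least $1-\varepsilon$, simultaneously for all $\eta>0$ and all noise obeying (1), the output is $2s$-sparse and satisfies*

$$\operatorname{dist}(x^\#,x)\le C_\star\Big(\sigma_s(x)+\min\Big\{\frac\eta{\|x\|_2},\sqrt\eta\Big\}\Big). \tag{15}$$

*Proof.* The counts follow from those given after Definition 2. If $x=0$, then $\nu\le4\eta$ and $\|x^\#\|^2\le32\eta$. Otherwise we may assume $\|x\|=1$, because the algorithm is equivariant under $(x,y,\eta)\mapsto(cx,c^2y,c^2\eta)$ for $c>0$.

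Consider one copy. Given the masks, Lemma 4 applies to both $F$ and $A$, since the columns of their blocks have norm at most one. The events of Lemmas 2 and 3 and of these two applications hold together with probability at least $0.89$. None of them involves the noise or $\eta$. We work on their intersection, and fix a sufficiently small constant $c_0\le\gamma$.

*The case $\sigma+\eta>c_0$.* By (3) and Lemma 2(a), $\|x^\#\|^2\le8(5/4+4\eta)$. The error is thus at most $C(1+\sqrt\eta)$, which implies (15).

*The case $\sigma+\eta\le c_0$.* Now $\nu\in[1/2,3/2]$, so $\operatorname{dist}(x^0,x)\le\delta$ by Lemma 3. Together with Lemma 2(e), this gives

$$\|\Sigma+x^0(x^0)^H-I\|\le3\delta. \tag{16}$$

For $w$ supported on $S$, Lemma 4 applied to $F$ with $v=w$ gives $\|Aw\|\le\|Fw\|\le\sqrt2\|w\|$. Now apply Lemma 4 to $A$, use (16), and take the supremum over unit vectors $w$ supported on $S$. The result is

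$$\|v_S\|\le3\|Av\|+|(x^0)^Hv|+5\delta\max\{\|v\|,\|v\|_1/\sqrt s\}. \tag{17}$$

We next pass from $A$ to the observed matrix. By (3),

$$\hat A_i=(c_i\Pi_i+E_i)F_i,\qquad c_i=\frac{\max\{1,\|F_ix\|^2\}}{\max\{\nu,\tau_i\}}\in\Big[\frac23,2\Big],\qquad\|E_i\|\le16\eta. \tag{18}$$

The middle block of $\Phi$ absorbs the perturbation:

$$\|Av\|\le\tfrac32\big(\|\hat Av\|+16\eta\|Fv\|\big)\le38\|\Phi v\|.$$

Substituting into (17) proves the first inequality in (14). The second follows from (18) and $\|Fv_S\|\le\sqrt2\|v_S\|$.

Put $a=(x^0)^Hx_S$ and $z^\star=x_S/a$. Then $1/2\le|a|\le1$, so $\|z^\star\|\le2$. Since $Ax=0$, Lemma 2(c) gives $\|Ax_S\|\le10\sigma$. By (18), $\|\Phi z^\star-\mathbf e\|\le60(\sigma+\eta)$. Lemma 5 now shows that $x'=az^\#$ satisfies

$$\|x'-x_S\|\le C'(\sigma+\eta).$$

It remains to check the scale. The vector $x'-x_S$ is $3s$-sparse, so Lemma 2(c) and (d) give $\|x'-x\|_*\le C'(\sigma+\eta)$. Every index in Lemma 2(b) belongs to $\mathcal I$, so $\|x\|_*\ge0.4$. On $\mathcal I$ we have $\tau_i\ge1/6$, so (3) gives $|\mu-\|x\|_*|\le10\eta$. For small $c_0$, therefore,

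$$\big|\mu/\|x'\|_*-1\big|\le C'(\sigma+\eta).$$

Up to a phase, Step 5 produces $\mu x'/\|x'\|_*$, which is within $C'(\sigma+\eta)$ of $x$. Its squared norm is at most $4\le8\nu$, so it is not replaced by zero. This proves (15) for one copy.

*Combining the copies.* By Hoeffding's inequality, the good event holds for more than half of the copies with probability at least $1-\varepsilon$. Let $\mathcal E$ be their common error bound. The selected ball has radius at most $2\mathcal E$ and contains a good estimate. Its center is therefore within $3\mathcal E$ of $x$. □

**Remark 1.** For $s$-sparse $x$, (15) gives an $\ell_1$ error of $O(\sqrt s\,\eta/\|x\|_2)$ after phase alignment. If the entries of $v$ in the R-PNFS are centered with unit variance, then $\mathbb E|x_{N+1}|^2=\|x\|_2^2$. So Theorem 1 improves (2) by a factor of order $\sqrt N$ and drops its condition on the noise. It also replaces one mask per frequency by a number of masks that does not grow with $s$. With exact data, letting $\eta\downarrow0$ recovers an $s$-sparse $x$ up to a global phase.

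**Remark 2.** Each copy requires $O(\log(2+\|x\|_2^2/\eta))$ rounds. A round consists of one eigendecomposition and two convex programs, in $O(N)$ and at most $2s$ variables. The signal is never lifted to an $N\times N$ matrix.

**Remark 3.** The noise term in (15) has the optimal order. Two 1-sparse signals at the same location, with amplitudes $t$ and $\sqrt{t^2+2\eta}$, can produce the same data under any sampler. Their distance has order $\min\{\eta/t,\sqrt\eta\}$.

## 4. LOWER BOUNDS

**Theorem 2.** *Consider any random sampler with at most $L$ masks and $M$ intensities, together with any decoder. Suppose that for each $s$-sparse unit vector $x$ and each $\eta>0$, with probability at least $1/2$, the error is at most $\kappa\eta$ for all noise obeying (1). Then*

$$L\ge\frac{\log(N/2)}{\log(\kappa+1)}.$$

*If $N\ge256s$, then also*

$$M\ge\frac{s\log\lfloor N/s\rfloor}{2+2\log(8\kappa+3)}.$$

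*Proof.* For the masks we test on coordinate vectors, as was done for discrete random masks in [7]. Take $\eta=1/(2\kappa)$. By averaging, some realization of the sampler and decoder succeeds on at least $N/2$ coordinate vectors.

The exact data of the $j$th coordinate vector do not depend on the frequencies. They are determined by the point $(|d_1(j)|^2,\dots,|d_L(j)|^2)\in[0,1]^L$. Divide this cube into $\lceil\kappa\rceil^L$ cubes of side at most $2\eta$. If two successful vectors fell in the same small cube, the midpoint of their data would be admissible for both. Their distance $\sqrt2$ would then be at most $2\kappa\eta=1$, which is false. Hence $N/2\le\lceil\kappa\rceil^L$.

For the intensities, take $\eta=1/(4\kappa)$ and $n=\lfloor N/s\rfloor$. Let $\mathcal X$ consist of the vectors with exactly one entry $\pm s^{-1/2}$ in each of $s$ disjoint blocks of length $n$, and zeros elsewhere. Fix a realization that succeeds on at least half of $\mathcal X$.

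Let the noise round each intensity to the nearest multiple $2\eta k_i$ of $2\eta$. Each exact intensity has mean at most $1$ over $\mathcal X$. By Markov's inequality, $\sum_ik_i\le M(8\kappa+2)$ on at least three quarters of $\mathcal X$. There are at most $(e(8\kappa+3))^M$ such vectors of nonnegative integers. That many dist-balls of radius $1/4$ therefore cover a quarter of $\mathcal X$.

Given the center of a ball, choose the position of a largest entry in each block. A block in which $x\in\mathcal X$ uses a different position contributes at least $1/(2s)$ to the squared distance. So each member of $\mathcal X$ in the ball agrees with the chosen positions in at least $7s/8$ blocks. The ball thus contains at most a fraction $2^sn^{-7s/8}$ of $\mathcal X$. For $n\ge256$ we conclude that

$$(e(8\kappa+3))^M\ge\tfrac14\,2^{-s}n^{7s/8}\ge n^{s/2}.\qquad\square$$

## 5. CONCLUSION

For a fixed failure probability, $O(\log N)$ masks and $O(s\log N)$ Fourier intensities allow efficient sparse phase retrieval with dimension-free stability and no reference. The mask count is optimal in order for every sparsity, since $L$ masks force a noise amplification of at least $(N/2)^{1/L}-1$. The intensity count is optimal in order for $s\le N^{1-c}$ with any fixed $c>0$. For larger $s$, a gap between $\log N$ and $\log(N/s)$ remains. As in [1], the guarantee holds for each given signal rather than for all signals at once. We have not optimized the constants, which are large.
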